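# Optimal Overshoot in Adaptive Sequential Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Wilson, Bu and Veeravalli, sample sizes for a sequence of learning problems are chosen from an upper estimate of the change $\rho$ in the minimizers. Their main theorem bounds the overshoot of this estimate. With $K$ samples per time step, the bound is at best of order $K^{-1/2}$ and grows with the condition number. A different estimate is constructed here from the same samples. In dimension $d$, its overshoot after $n$ steps is of order
$$\frac{\sigma}{m\sqrt K}\min\left\{1,\sqrt{\frac{d}{\min\{K,\log n\}}}\right\},$$
apart from a term exponentially small in $K$. Here $m$ is the strong convexity parameter and $\sigma^2$ is the gradient variance. A lower bound shows that this order is optimal for every $d\ge2$, even when the change is constant. For convex losses with bounded gradients, the rate is attained within the square root of a logarithm, with no dependence on any smoothness constant.

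## I. Introduction

Suppose that at each time $n\ge1$ a learner must approximately solve
$$\min_{w\in\mathcal X}\Big\{f_n(w)\triangleq \mathbb E_{z\sim p_n}[\ell(w,z)]\Big\},\qquad \mathcal X\subset\mathbb R^d,$$
using $K_n$ samples from an unknown distribution $p_n$. The minimizers satisfy
$$\rho_n\triangleq\|w_n^*-w_{n-1}^*\|\le\rho \tag{1}$$
for an unknown $\rho$. The change is called *constant* if equality always holds in (1).

In [1], [2], the sample size needed for excess risk $\epsilon$ is computed from an estimate of $\rho$. This estimate must eventually exceed $\rho$, and any overshoot is paid for in samples. The main theorem of Wilson, Bu and Veeravalli [1, Theorem 4] concerns their *direct estimate*. When $K_n\ge K$, it gives
$$\limsup_{n\to\infty}\mathbb E[\hat\rho_n^{\rm dir}]\le\rho+O\Big(\kappa\sqrt{\epsilon/m}+\kappa\,\Gamma(K)+\frac{\sigma}{m\sqrt K}\Big). \tag{2}$$
Here $\kappa$ is the condition number, and $\Gamma(K)$ bounds the distance between two independent runs of the optimizer. The first term is printed in [1] as linear in $\epsilon$, but the application of Jensen's inequality there yields a square root. The comparison below does not depend on this point.

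We determine the best possible overshoot. Define
$$\Delta_n(d)\triangleq\frac{\sigma}{m\sqrt K}\min\left\{1,\sqrt{\frac{d}{\min\{K,\log n\}}}\right\},\qquad \Delta_\infty(d)=\frac\sigma m\min\left\{\frac1{\sqrt K},\frac{\sqrt d}{K}\right\}.$$

1. Under the smoothness condition of [1], we construct an upper confidence bound, valid uniformly in time, with overshoot $O(\Delta_n(d))$ plus a term exponentially small in $K/\kappa^2$.
2. For convex losses with gradients bounded by $G$, no smoothness constant is needed. The overshoot is $O(\Delta_n(d\log(5KG/\sigma)))$ plus a term exponentially small in $K$.
3. For $d\ge2$, every valid upper estimate that uses at most $K$ samples per step overshoots by $\Omega(\Delta_n(d))$ on some problem with constant change.

In fixed dimension, the limiting overshoot thus improves from $K^{-1/2}$ to $K^{-1}$. The excess risk and the condition number both disappear from the leading term.

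### A. Related Work

The direct estimate comes from [2], and an analogous estimate for active learning appears in [3]. Tracking bounds under drift, such as those of [4], concern the error of the iterates rather than the estimation of the drift. We know of no earlier improvement of (2), and of no lower bound on the overshoot.

The closest statistical problem is *learning a population of parameters*. For $n$ coins tossed $K$ times each, Tian, Kong and Valiant [5] recover the distribution of the biases with Wasserstein error $O(1/K)$ when $n$ is large. They also treat vectors of binomials. Vinayak et al. [6] obtain the rate $1/\sqrt{K\log n}$ for larger $K$. Recent work covers smooth populations [7] and scalar means under a variance bound [8]. The dependence on $K$ and $n$ in $\Delta_n$ is therefore familiar, as is the use of moment matching for lower bounds [9]. Here the parameter is the minimizer of a general risk, the dependence on $d$ is sharp, and the lower bound must keep every $\rho_n$ exactly equal.

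Our tools for means come from *quantum algorithms*, through the polynomial method [10], although our estimate is classical. Lemma 4 uses the unitary operator of Kothari and O'Donnell [11]. It also uses the Fourier method of Jordan [12], as applied to means in [13], [14]. Multiscale refinements like Lemma 3 appear in [11], [15]. We give full proofs because we need mean-square bounds without logarithmic losses.

The vector median in Lemma 2 is from [16], and the step for smooth losses is the variance-reduced iteration of [17], [18]. For convex losses, we represent the law of an empirical risk minimizer on $N$ samples using roughly $\sqrt{Nd}$ samples. This rests on a complex analogue of the Newman–Rivlin approximation of $x^N$ [19]. It also uses the normal map [20] and a change of variables familiar from the Kac–Rice formula and from objective perturbation [21].

### B. Paper Outline

Section II gives the assumptions and shows why the direct estimate must be replaced. Section III constructs the new estimate. Section IV proves the upper and lower bounds on the overshoot. Section V treats windowed estimates and sample size selection.

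## II. Adaptive Sequential Optimization

### A. Assumptions

The set $\mathcal X$ is compact and convex, with diameter $D$ and Euclidean projection $\Pi$. Write $g=\nabla_w\ell$. All functions are assumed jointly measurable. The sequence $(p_i)$ is deterministic, and the samples $z_i(k)\sim p_i$ are independent. At time $i$ the learner sees the first $K_i\ge K$ samples, where $K_i$ may be chosen adaptively. Our estimate reads only the first $K$.

The following conditions hold for all $n$ and all $w\in\mathcal X$.

**A.1** The function $f_n$ is differentiable and $m$-strongly convex on $\mathcal X$.

**A.2** $\mathbb E_{p_n}g(w,z)=\nabla f_n(w)$ and $\mathbb E_{p_n}\|g(w,z)-\nabla f_n(w)\|^2\le\sigma^2$.

We also need *one* of the next two conditions.

**B.1** $\mathbb E_{p_n}\|g(w,z)-g(w',z)\|^2\le M^2\|w-w'\|^2$ on $\mathcal X$, with $\kappa\triangleq M/m\ge1$.

**B.2** For every $z$, the loss $\ell(\cdot,z)$ is convex and $C^2$ near $\mathcal X$, and $\|g(\cdot,z)\|\le G$ on $\mathcal X$, where $G\ge\sigma$.

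Conditions A.1, A.2 and B.1 are all used in the proof of (2) in [1]. Condition B.2 places no bound on second derivatives. The constants in these conditions are taken as known. To treat both cases together, set
$$(d_*,T_*)=\begin{cases}(d,\ \lceil384\kappa^2\rceil)&\text{under B.1},\\ (d\log(5KG/\sigma),\ 2)&\text{under B.2}.\end{cases}$$
The letters $C,c$ denote positive universal constants that may change from line to line.

### B. The Direct Estimate May Be Too Large

The direct estimate averages the quantities
$$\|w_i-w_{i-1}\|+\tfrac1m\|\hat G_i\|+\tfrac1m\|\hat G_{i-1}\|,$$
where $w_i$ is the approximate minimizer and $\hat G_i$ is the empirical gradient at $w_i$.

Take $\ell(w,z)=\frac m2\|w-z\|^2$ and $K_i=K$, and let $z=\pm(\sigma/m)e_1$ with equal probabilities at all times. Then $\rho=0$ and $\hat G_i=m(w_i-\bar z_i)$, where $\bar z_i$ is the sample mean. Each averaged quantity is at least $\|\bar z_i-\bar z_{i-1}\|$. By Khintchine's inequality, its mean is at least $c\sigma/(m\sqrt K)$. So neither a better optimizer nor a better analysis removes the last term of (2).

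## III. Estimating the Change in the Minimizers

A single minimizer cannot in general be located to accuracy better than order $K^{-1/2}$. However, averaging over time removes variance, so it is enough to reproduce a more accurate procedure *in expectation*. Signed measures make this possible.

### A. Signed Rules

A *$J$-sample rule* is a measurable family of signed measures $\hat Q_{z_1,\dots,z_J}$ with two properties:

- Its *weight*, the supremum over all samples of the total mass of $|\hat Q_{z_1,\dots,z_J}|$, is finite.
- For **every** distribution $p$, the mean $Q_p=\int\hat Q\,dp^{\otimes J}$ is a probability measure.

The *output* of the rule is a random variable with law $Q_p$. It is used only in the analysis, while $\hat Q$ is computed from the data. An ordinary algorithm is a rule of weight one.

A rule may depend measurably on an input, with its weight bounded uniformly in that input. Rules can be composed on fresh samples by forming $\hat Q_z(dy)\hat Q'_{y,z'}(dy')$. Sample counts then add and weight bounds multiply. By Fubini's theorem, the outputs compose exactly as those of ordinary randomized algorithms do.

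**Lemma 1.** *Every $J$-sample rule can be replaced by one with the same $Q_p$ and weight at most $e^{2J}$.*

*Proof.* Symmetrize $\hat Q$ in its arguments. For nonempty $S\subseteq\{1,\dots,J\}$, let $p_S$ be the empirical distribution of $(z_j)_{j\in S}$. Then $|S|^JQ_{p_S}$ is the sum of $\hat Q_{z_{\pi(1)},\dots,z_{\pi(J)}}$ over all maps $\pi$ into $S$. Inclusion–exclusion keeps only the permutations, so
$$\hat Q_{z_1,\dots,z_J}=\frac1{J!}\sum_{S\neq\emptyset}(-1)^{J-|S|}|S|^JQ_{p_S}.$$
Each $Q_{p_S}$ is a probability measure. The weight is thus at most $2^JJ^J/J!\le e^{2J}$. ∎

Given $2q-1$ points, consider for each one the smallest closed ball centered there that contains at least $q$ of the points. Their *median* is the first point for which this radius is least.

**Lemma 2.** *Suppose that each of $2q-1$ independent points is farther than $x$ from $\mu$ with probability at most $\beta$. Then their median $y$ is farther than $3x$ from $\mu$ with probability at most $(4\beta)^q$. In particular, if each point has mean-square error at most $v$, then*
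$$\mathbb P(\|y-\mu\|>x)\le(36v/x^2)^q\qquad\text{for all }x>0. \tag{3}$$

*Proof.* Except with probability $\binom{2q-1}{q}\beta^q\le(4\beta)^q$, at least $q$ points lie within $x$ of $\mu$. The ball of the median then has radius at most $2x$ and contains one of these points. Markov's inequality gives (3). ∎

### B. Estimating a Mean

In this subsection the samples are copies of a vector $\xi$ with mean $\mu$ and variance $V=\mathbb E\|\xi-\mu\|^2$. Put $\bar V=\max\{1,V\}$.

**Lemma 3.** *Let $a\ge1$. Suppose that for each $r\in(0,12]$ some rule with at most $a/r$ samples has the following property: if $V\le1$ and its input $y$ is within $r$ of $\mu$, then its output is within $r/6$ of $\mu$ with probability at least $31/32$.*

*Then for each $\varepsilon\in(0,1]$, some rule with at most $Ca/\varepsilon$ samples and no input has mean-square error at most $\varepsilon^2\bar V^2$ whenever $V<\infty$.*

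*Proof.* Fix an integer $S\ge1$ and let $r_l=12\cdot2^{l-S/2}$. Let $y_S$ be the median of $2q-1$ samples, where $q=S+2$.

For $l=S,\dots,1$, run the given rule $2l-1$ times on $2^{-l/2}\xi$, with input $2^{-l/2}y_l$ and radius $2^{-l/2}r_l\le12$. Undo the scaling and take the median. Project it onto the ball of radius $r_l$ about $y_l$, and call the result $y_{l-1}$. The output is $y_0$.

The number of samples is at most $2S+3+\sum_l2la2^{l/2}/r_l\le Ca2^{S/2}$. The projections ensure that $\|y_0-y_l\|\le2r_l$.

If $V>2^S$, then (3) gives $\mathbb E\|y_S-\mu\|^2\le72V$. Also $r_S^2\le144V$. The mean-square error is therefore at most $CV\le C2^{-S}V^2$.

Now let $V\le2^S$, and call stage $l$ *valid* if $2^l\ge V$. The valid stages are executed first. By Lemma 2, a valid stage that starts within $r_l$ of $\mu$ ends within $r_{l-1}$, except with probability $8^{-l}$. There are three cases.

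- *The start fails, that is, $\|y_S-\mu\|>r_S$.* The final error is at most $3\|y_S-\mu\|$. Integrating (3) bounds the contribution to the mean-square error by $18\cdot4^{-q}r_S^2\le9r_0^2$.
- *The first failure occurs at a valid stage $l$.* The final error is at most $3r_l$. These events contribute at most $9\sum_l8^{-l}r_l^2\le9r_0^2$.
- *Neither happens.* Let $l$ be the largest invalid index, or $0$ if there is none. The final error is at most $3r_l\le3r_0\bar V$.

For every $V$, the mean-square error is thus at most $C2^{-S}\bar V^2$. Take the least $S$ with $C2^{-S}\le\varepsilon^2$. ∎

**Lemma 4.** *For $\xi\in\mathbb R^d$ and $\varepsilon\in(0,1]$, some rule with at most $C\sqrt d/\varepsilon$ samples has mean-square error at most $\varepsilon^2\bar V^2$.*

*Proof.* We verify the hypothesis of Lemma 3 with $a=C\sqrt d$.

*The case $d=1$.* For $x\in[y-r,y+r]$, let $Y=(\xi-x)/250$ and $T=\lceil3000/r\rceil$. On the complex space $L^2(p)$ define
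$$\mathcal Uh=(2\mathbb E-I)\Big(\frac{1+\mathrm iY}{1-\mathrm iY}\,h\Big),\qquad A=\Big\|\frac1T\sum_{k=0}^{T-1}\mathcal U^k1\Big\|^2.$$
For every $p$, the operator $\mathcal U$ is unitary, so $0\le A\le1$. Each application of $\mathcal U$ introduces at most one expectation. Hence $A$ is the mean of a bounded real function of $2T-1$ samples, and "accept $x$ with probability $A$" is a rule.

Suppose that $V\le1$ and $|y-\mu|\le r$. Then $\|Y\|\le0.1$. Put $\nu=\mathbb EY$ and $\psi=1-\mathrm iY$, so that $1\le\|\psi\|\le1.01$ and
$$\mathcal U\psi-\psi=2\mathrm i\nu\cdot1.$$
Telescoping this identity gives $\sqrt A\le1.01/(T|\nu|)$. The identity also gives $\|\mathcal U^k\psi-\psi\|\le2k|\nu|$. Since $\|\psi-1\|\le0.1$, it follows that $\sqrt A\ge0.9-T|\nu|$. Consequently
$$A\le\tfrac13\ \text{ if }|x-\mu|\ge r/6,\qquad A\ge\tfrac23\ \text{ if }|x-\mu|\le r/250.$$

Test each of the 501 points of the grid with spacing $r/250$ in $[y-r,y+r]$, taking a majority over a sufficiently large constant number of repetitions. Return the first accepted point, or $y$ if there is none. This uses at most $C/r$ samples and succeeds with probability at least $31/32$.

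*General $d$.* Let $\beta=1/200$ and $\tau=600\sqrt d/r$. Let $\alpha(t)$ be the square root of the density of $N(0,\tau^2I)$.

For $t\in\mathbb R^d$, apply the scalar rule with accuracy $\beta^2/\tau$ to $\beta\langle t,\xi\rangle/\tau$. Multiply its output by $\tau/\beta$ to obtain $Y_t$. The function $P(t)=\mathbb Ee^{\mathrm iY_t}$ satisfies $|P|\le1$ for every $p$. It is the mean of a uniformly bounded function $\hat P_z(t)$ of at most $C\tau$ samples.

Let $\mathcal F$ be the unitary Fourier transform. By Plancherel's theorem, $|\mathcal F(\alpha P)|^2$ has integral at most one. Use it as the output density, and put the missing mass at the origin. This density is the mean of
$$\operatorname{Re}\big[\mathcal F(\alpha\hat P_z)\,\overline{\mathcal F(\alpha\hat P_{z'})}\big]$$
over two independent groups of samples. The displayed function has uniformly bounded $L^1$ norm, so we have defined a rule.

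Suppose that $V\le1$. Under the density $\alpha^2$, the mean of $\operatorname{Var}\langle t,\xi\rangle$ is at most $\tau^2$. This variance is therefore at most $\tau^2/\beta^2$ outside a set of probability $\beta^2$. Off that set, $|P(t)-e^{\mathrm i\langle t,\mu\rangle}|\le\beta$. Hence
$$\|\alpha P-\alpha e^{\mathrm i\langle\cdot,\mu\rangle}\|_{L^2}^2\le5\beta^2.$$

The function $|\mathcal F(\alpha e^{\mathrm i\langle\cdot,\mu\rangle})|^2$ is the density of $N(\mu,I/(4\tau^2))$. By Markov's inequality, it gives mass at least $1-\beta^2$ to the ball of radius $r/6$ about $\mu$. By Plancherel's theorem and the triangle inequality, the rule gives that ball mass at least
$$\big(\sqrt{1-\beta^2}-\sqrt5\beta\big)^2\ge1-6\beta>31/32.\qquad∎$$

The next lemma is needed only under B.2. It approximates the characteristic function of a sum of $N$ samples from far fewer samples.

**Lemma 5.** *Let $N\ge0$ and $q\ge1$ be integers. There is a bounded function $\Phi$ of at most $C\sqrt{Nq}$ arguments such that, for i.i.d. variables $U_1,U_2,\dots$ with any distribution on the unit circle,*
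$$|\mathbb E\Phi(U_1,U_2,\dots)-(\mathbb EU_1)^N|\le3e^{-q}.$$

*Proof.* If $N<8q$, use $U_1\cdots U_N$. Otherwise put
$$\zeta=\mathbb EU_1,\qquad s^2=1-|\zeta|^2,\qquad T=\lfloor\sqrt{N/(8q)}\rfloor,\qquad\lambda=\max\{1,T^2s^2/4\}.$$

Apply Lemma 4 in $\mathbb R^2$ to $TU_1/2$, with $\varepsilon=qT/(12e^2N)$. After rescaling, its root mean-square error for $\zeta$ is at most $2\varepsilon\lambda/T$. Let $y$ be the median of $2q-1$ runs, projected onto the unit disc. Integrating (3) gives
$$\mathbb E|y-\zeta|^q\le2(12\varepsilon\lambda/T)^q.$$

Define
$$P=\mathbb E\sum_{j<q}\binom Nj y^{N-j}(\zeta-y)^j.$$
The Taylor remainder of $\zeta^N$ about $y$ is at most $\binom Nq|y-\zeta|^q$, and $\binom Nq\le(eN/q)^q$. Therefore
$$|P-\zeta^N|\le2e^{-q}\lambda^q. \tag{4}$$
We may replace $(\zeta-y)^j$ by $\prod_{l\le j}(U_l-y)$ on fresh samples. Thus $P$ is the mean of a bounded function of at most $Cq/\varepsilon+q\le C\sqrt{Nq}$ samples.

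It remains to suppress the factor $\lambda^q$. Write $s=\sin\theta$, and let
$$A=\Big|\frac1T\sum_{k=0}^{T-1}e^{2\mathrm ik\theta}\Big|^2=1-\frac2{T^2}\sum_{k,l=0}^{T-1}\sin^2((k-l)\theta).$$
This is a polynomial of degree less than $T$ in $|\zeta|^2$, with values in $[0,1]$. It satisfies $A\le(Ts)^{-2}$ and $1-A\le T^2s^2$.

Let $\chi=\mathbb P(\operatorname{Bin}(2q-1,A)\ge q)$. As a polynomial in $\zeta\bar\zeta$, it is the mean of a bounded function of at most $4qT$ samples. We have $\chi\le\min\{1,(4A)^q\}\le\lambda^{-q}$. Also
$$(1-\chi)|\zeta|^N\le(4T^2s^2)^qe^{-Ns^2/2}\le\Big(\frac{8T^2q}{eN}\Big)^q\le e^{-q}.$$
Together with (4), these bounds give $|\chi P-\zeta^N|\le3e^{-q}$. Let $\Phi$ be the product of the two bounded functions, evaluated on disjoint samples. ∎

### C. Estimating One Minimizer

Fix a time step and drop its index. For $L\ge0$ let
$$\phi(k,L)=\frac1{\sqrt k}\min\Big\{1,\sqrt{d_*/\min\{k,L\}}\Big\},\qquad\phi(k,0)=k^{-1/2}.$$

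**Lemma 6.** *Let $1\le k\le K$ and $L\ge0$. Some rule with at most $k+T_*$ samples and weight at most $e^L$ maps each $u\in\mathcal X$ to an output $u^+\in\mathcal X$ with*
$$\mathbb E\|u^+-w^*\|^2\le\frac18\|u-w^*\|^2+C\frac{\sigma^2}{m^2}\phi(k,L)^2. \tag{5}$$
*For $L=0$ the rule is an ordinary algorithm.*

*Proof.* Let $H=\min\{k,L\}$, and let $C_0$ be a sufficiently large universal constant. In the *small case* $H\le C_0d_*$, we have $1/k\le C_0\phi^2$ and will use an ordinary algorithm.

In the *large case* $H>C_0d_*$, form $J=\lfloor H/2\rfloor$ batches of size $b=\lfloor k/J\rfloor$. Treat each batch as one sample, whose loss is the batch average. Its gradient variance is at most $\sigma^2/b$, and
$$\frac{d_*}{bJ^2}\le8\phi^2. \tag{6}$$
By Lemma 1, any rule on $J$ batches can be given weight at most $e^L$.

***Under B.1.*** First obtain an estimate $v$ of $\nabla f(u)$. Use the sample mean in the small case. In the large case, apply Lemma 4 to the batch gradients scaled by $\sqrt b/\sigma$, with $\varepsilon=C\sqrt d/J\le1$. In both cases the error $e=v-\nabla f(u)$ satisfies $\mathbb E\|e\|^2\le C\sigma^2\phi^2$.

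Starting at $x_0=u$, use $T_*$ fresh single samples to run
$$x_{j+1}=\Pi\big[x_j-\eta\,(g(x_j,z_j)-g(u,z_j)+v)\big],\qquad\eta=\frac m{64M^2}.$$
Condition on $v$, and put $a_j=\mathbb E\|x_j-w^*\|^2$. Recall that $w^*=\Pi[w^*-\eta\nabla f(w^*)]$.

Given $x_j$, the search direction minus $\nabla f(w^*)$ has mean $\nabla f(x_j)-\nabla f(w^*)+e$ and variance at most $M^2\|x_j-u\|^2$. Its second moment is thus at most $4M^2a_j+2M^2a_0+2\|e\|^2$. Nonexpansiveness of $\Pi$, strong convexity and Young's inequality give
$$\begin{aligned}a_{j+1}&\le(1-\eta m+4\eta^2M^2)a_j+(\eta/m+2\eta^2)\|e\|^2+2\eta^2M^2a_0\\&\le(1-\eta m/2)a_j+2\eta\|e\|^2/m+2\eta^2M^2a_0.\end{aligned}$$
Since $\eta mT_*/2\ge3$, we obtain $a_{T_*}\le a_0/8+4\|e\|^2/m^2$. This proves (5) with $u^+=x_{T_*}$.

***Under B.2.*** The proof has four steps.

*Step 1: an ideal estimate.* Put $\lambda=m/3$ and $s=\sigma/\sqrt{bN}$, where $N$ is chosen below. Let $\hat f$ be the average loss of $N$ independent batches. Let $v\sim N(0,s^2I/d)$ be independent of them, and define
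$$\hat w=\operatorname*{argmin}_{w\in\mathcal X}\ \hat f(w)+\tfrac\lambda2\|w-u\|^2-\langle v,w\rangle.$$
Let $w_\lambda$ minimize $f+\frac\lambda2\|\cdot-u\|^2$ over $\mathcal X$. The optimality conditions and strong convexity give
$$\|w_\lambda-w^*\|\le\tfrac14\|u-w^*\|,\qquad\|\hat w-w_\lambda\|\le\tfrac1\lambda\|\nabla\hat f(w_\lambda)-\nabla f(w_\lambda)-v\|.$$
Hence
$$\mathbb E\|\hat w-w^*\|^2\le\tfrac18\|u-w^*\|^2+36s^2/m^2. \tag{7}$$
The same bound holds with $v=0$. In the small case, take $b=1$, $N=k$ and $v=0$, and return $\hat w$.

In the large case, take $N=\lfloor J^2/(C_1^2d_*)\rfloor$, with the constant $C_1\ge1$ fixed in Step 3. Choosing $C_0\ge4C_1$ ensures that $N\ge d$. We have $bN\le K^2$, and (6) gives $s^2\le C\sigma^2\phi^2$. We now reproduce the law of $\hat w$ using only $J$ batches. Steps 2 and 3 hold for every distribution of the batches.

*Step 2: a density formula.* Consider the Lipschitz map
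$$F(x)=\lambda(x-u)+\nabla\hat f(\Pi x).$$
The equation $F(x)=v$ says that $x=u+(v-\nabla\hat f(w))/\lambda$ with $w=\Pi x$. This is exactly the optimality condition for $w=\hat w$. Hence $F$ is a bijection of $\mathbb R^d$, and $\hat w=\Pi F^{-1}(v)$.

Let $\gamma$ be the density of $v$. By the change of variables formula for injective Lipschitz maps, $F^{-1}(v)$ has density
$$\nu(x)=\mathbb E\big[\gamma(F(x))\,|\det F'(x)|\big].$$
Let $\Omega$ be the ball of radius $2G/\lambda$ about $u$, and put $\eta=s^2/G^2$. If $\|v\|\le G$, then $F^{-1}(v)\in\Omega$. Thus $\int_\Omega\nu\ge1-\eta$.

The image $F(\Omega)$ lies in the ball of radius $3G$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. For every value of the samples, it follows that
$$\gamma(0)\int_\Omega|\det F'|\le(5G/s)^d. \tag{8}$$

The projection $\Pi$ is the Lipschitz gradient of a convex function. Its derivative $P$ therefore exists and is symmetric positive semidefinite for almost every $x$. At such points,
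$$\det F'(x)=\det\Big(\frac1N\sum_{j=1}^NB_j\Big),\qquad B_j=\lambda I+P^{1/2}\nabla^2\ell(\Pi x,z_j)P^{1/2}\succ0.$$
Write $B_j=B_j^{1/2}B_j^{1/2}$ and apply the Cauchy–Binet formula. The determinant becomes a finite sum of nonnegative terms, each depending on at most $d$ batches.

In each term, relabel these batches so that they lie among $z_1,\dots,z_d$. Call the resulting sum $\omega(x;z_1,\dots,z_d)$. Then $\omega\ge0$ and $\mathbb E\omega=\mathbb E\det F'$. Applying (8) to each term shows that $\int_\Omega\omega$ is bounded uniformly in the samples and in $u$.

Now $\gamma(y)=\gamma(0)\mathbb E_te^{\mathrm i\langle t,y\rangle}$ for $t\sim N(0,dI/s^2)$. Put $U_j=\exp(\mathrm i\langle t,g(\Pi x,z_j)\rangle/N)$. Since the batches are i.i.d.,
$$\nu(x)=\gamma(0)\,\mathbb E_t\Big[e^{\mathrm i\lambda\langle t,x-u\rangle}\ \mathbb E[\omega\,U_1\cdots U_d]\ (\mathbb EU_1)^{N-d}\Big]. \tag{9}$$

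*Step 3: reducing the number of samples.* Let $q=\lceil(d+2)\log(5KG/\sigma)\rceil\le4d_*$. In (9), replace $(\mathbb EU_1)^{N-d}$ by $\mathbb E\Phi$ from Lemma 5. Take the real part, add $3e^{-q}\gamma(0)\mathbb E\omega$, and call the result $\tilde\nu$. Then
$$\nu\le\tilde\nu\le\nu+6e^{-q}\gamma(0)\mathbb E\omega.$$
Since $s\ge\sigma/K$, inequality (8) gives
$$\int_\Omega(\tilde\nu-\nu)\le6\Big(\frac{s}{5G}\Big)^2\le\eta.$$

Thus $\tilde\nu/(1+\eta)$ is a subprobability density on $\Omega$. Push it forward by $\Pi$, and put the missing mass at $u$. By construction, this probability measure is the mean of a signed measure of bounded total variation. That signed measure depends on at most
$$d+C\sqrt{Nq}\le C_1\sqrt{Nd_*}\le J$$
batches, where the first inequality fixes $C_1$. We have therefore defined a rule.

*Step 4: the error.* The output law dominates the image of $\nu1_\Omega/(1+\eta)$ under $\Pi$. This image has mass at least $1-2\eta$ and is dominated by the law of $\hat w$. Therefore
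$$\mathbb E\|u^+-w^*\|^2\le\mathbb E\|\hat w-w^*\|^2+2\eta D^2.$$
Strong convexity and the gradient bound imply $D\le2G/m$, so the last term is at most $8s^2/m^2$. Now (7) proves (5). ∎

**Lemma 7.** *For each $L\ge0$, some rule with at most $K/2$ samples and weight at most $e^L$ has output $W\in\mathcal X$ satisfying*
$$\big(\mathbb E\|W-w^*\|^2\big)^{1/2}\le\delta(L)\triangleq C_2\frac\sigma m\phi(K,L)+3De^{-K/(4T_*)},$$
*where $C_2$ is universal. For $L=0$ the rule is an ordinary algorithm.*

*Proof.* Let $S=\lfloor K/(4T_*)\rfloor$, and start from a fixed point of $\mathcal X$. For $j=S,\dots,1$, apply Lemma 6 with $k_j=\lceil2^{-j-3}K\rceil$ and $L_j=2^{-j}L$.

This uses at most $ST_*+K/8+S\le K/2$ samples, and the weight is at most $e^L$. Since $\phi(k_j,L_j)\le2^{j+3}\phi(K,L)$, the mean-square error is at most
$$8^{-S}D^2+C\frac{\sigma^2}{m^2}\phi(K,L)^2\sum_{j\ge1}8^{1-j}4^{j+3}.$$
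The series converges, and $8^{-S/2}\le3e^{-K/(4T_*)}$. ∎

### D. Combining One Step Estimates

For $2^{k-1}<n\le2^k$, set
$$L=\tfrac k{12}\log2,\qquad\delta=\delta(L),\qquad R=(1+L)\delta.$$
At each time $i\le n$, split the $K$ samples into two halves. Apply Lemma 7 to the first half with parameter $0$, obtaining a point $u_i$. Apply it to the second half with parameter $L$, obtaining a signed measure $\hat Q_i$.

Let $A_i=\|u_i-u_{i-1}\|$, and let $[\cdot]_R$ denote truncation to $[-R,R]$. The one step estimate is
$$\tilde\rho_i=A_i+\iint\big[\|w-w'\|-A_i\big]_R\ \hat Q_i(dw)\,\hat Q_{i-1}(dw').$$
The overall estimate $\hat\rho_n$ is the projection onto $[0,D]$ of
$$\frac1{n-1}\sum_{i=2}^n\tilde\rho_i+50\delta. \tag{10}$$

## IV. Bounds on $\rho$-Estimate Overshoot

### A. Upper Bound

Let $\bar\rho_n=\frac1{n-1}\sum_{i=2}^n\rho_i$. This average is at most $\rho$, and equals $\rho$ under constant change.

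**Theorem 1.** *Suppose that A.1, A.2 and one of B.1 and B.2 hold, and that $K_i\ge K$ for all $i$. Put*
$$\mathcal E_n=\Delta_n(d_*)+De^{-K/(4T_*)}.$$
*Then $\mathbb E|\hat\rho_n-\bar\rho_n|\le C\mathcal E_n$ for every $n\ge2$. Moreover, for each $n_0\ge2$, with probability at least $1-1/(4\sqrt{n_0})$,*
$$\bar\rho_n\le\hat\rho_n\le\bar\rho_n+C\mathcal E_n\qquad\text{for all }n\ge n_0. \tag{11}$$
*In particular,*
$$\limsup_{n\to\infty}\mathbb E[\hat\rho_n]\le\rho+C\frac\sigma m\min\Big\{\frac1{\sqrt K},\frac{\sqrt{d_*}}K\Big\}+CDe^{-K/(4T_*)}. \tag{12}$$

*Proof.* Fix $k$, and use the corresponding $L$ for all $i\le2^k$. The definition of $\phi$ gives $\delta(0)^2\le(1+L)\delta^2$. By the triangle inequality,
$$\mathbb E(A_i-\rho_i)^2\le4(1+L)\delta^2. \tag{13}$$

We first bound the bias. Let $W_i,W_{i-1}$ be outputs of the rules $\hat Q_i,\hat Q_{i-1}$, independent of each other and of $A_i$. By Fubini's theorem, $\mathbb E\tilde\rho_i$ is the mean of the projection of $\|W_i-W_{i-1}\|$ onto $[A_i-R,A_i+R]$. This projection differs from $\rho_i$ by at most
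$$\big|\|W_i-W_{i-1}\|-\rho_i\big|+(|A_i-\rho_i|-R)_+.$$
Lemma 7, inequality (13) and the bound $(x-R)_+\le x^2/(4R)$ give
$$|\mathbb E\tilde\rho_i-\rho_i|\le3\delta. \tag{14}$$

Next we bound the fluctuations. The double integral in $\tilde\rho_i$ is at most $Re^{2L}$ in absolute value. With (13), this gives
$$\operatorname{Var}\tilde\rho_i\le9e^{6L}\delta^2=9\cdot2^{k/2}\delta^2.$$
The $\tilde\rho_i$ with even indices are independent, as are those with odd indices. Suppose that
$$\Big|\sum_{i=2}^n(\tilde\rho_i-\mathbb E\tilde\rho_i)\Big|>47(n-1)\delta\quad\text{for some }n\in(2^{k-1},2^k].$$
Then a partial sum over one parity exceeds $47\cdot2^{k-2}\delta$ in absolute value. By Kolmogorov's maximal inequality, this has probability at most $144\cdot2^{-k/2}/47^2$.

The sum of these probabilities over all $k$ with $2^k\ge n_0$ is less than $1/(4\sqrt{n_0})$. Outside these events, (10) and (14) give $\bar\rho_n\le\hat\rho_n\le\bar\rho_n+100\delta$.

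The same split by parity shows that the average in (10) has standard deviation at most $9\delta$. Hence $\mathbb E|\hat\rho_n-\bar\rho_n|\le62\delta$. Finally, $L\ge\frac1{12}\log n$ implies $\delta\le C\mathcal E_n$. ∎

Inequality (12) replaces (2). It needs no hypothesis on the excess risk, and it already includes the margin that makes $\hat\rho_n$ an upper bound.

Since $\Delta_n(d_*)\ge\sigma/(mK)$, the exponential term in $\mathcal E_n$ is dominated as soon as
$$K\ge8T_*\log(8T_*mD/\sigma). \tag{15}$$
Under B.2, this reads $K\ge16\log(16mD/\sigma)$, whatever the condition number.

### B. Lower Bound

The next theorem applies to every estimate based on at most $K$ samples per time step, including estimates that choose $K_i\le K$ adaptively.

**Theorem 2.** *Let $d\ge2$, $K\ge1$ and $2\le n\le\infty$. Suppose that $\mathcal X$ contains the ball of radius $\sigma/m$ about the origin. There is a smooth loss on a finite sample space, with*
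$$mI\preceq\nabla^2\ell\preceq2mI,\qquad\|g(w,z)\|\le2m\|w\|+\sigma,$$
*for which A.1, A.2 and B.1 with $M=2m$ hold for all distributions, and for which the following is true.*

1. *Let $n<\infty$, and suppose that $\mathbb P(\hat\rho_n\ge\rho)\ge3/4$ for every sequence with constant change. Then for some such sequence, $\mathbb P(\hat\rho_n\ge\rho+c\Delta_n(d))\ge1/2$.*
2. *Let $n=\infty$, and suppose that $\liminf_j\hat\rho_j\ge\rho$ almost surely for every sequence with constant change. Then for some such sequence, $\liminf_j\hat\rho_j\ge\rho+c\Delta_\infty(d)$ almost surely.*

*Proof.* Set
$$J=\min\{K,\lceil\log n\rceil\},\qquad k=\min\{\lfloor d/2\rfloor,J\},\qquad a=\tfrac14\sqrt{J/K},\qquad\eta=\frac k{22J}.$$
The sample space is $\{\pm e_1,\dots,\pm e_{2k}\}$. Let $p_\theta(z)=(1+\langle\theta,z\rangle)/(4k)$, which has mean $\theta/(2k)$. We use $\theta=0$ and points $\theta$ of the torus
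$$\mathbb T=\{a(\cos\varphi_1,\sin\varphi_1,\dots,\cos\varphi_k,\sin\varphi_k)\}.$$
All points of $\mathbb T$ have norm $a\sqrt k$.

*Two priors.* Restricted to $\mathbb T$, a polynomial of degree at most $J$ is a trigonometric polynomial whose frequencies have $\ell_1$ norm at most $J$. These restrictions form a space of dimension at most
$$2^k\binom{J+k}k\le(4eJ/k)^k<(11J/k)^k.$$

Distance on $\mathbb T$ is at least $2a/\pi$ times the Euclidean distance between the angle vectors modulo $2\pi$. A ball of radius $\eta a\sqrt k$ about a point of $\mathbb T$ therefore has normalized Haar measure at most $(\sqrt{2\pi e}\,\eta/4)^k\le(2\eta)^k$. So a maximal $\eta a\sqrt k$-separated subset of $\mathbb T$ has at least $(11J/k)^k$ points.

By the dimension count, some nonzero signed measure on this subset annihilates all polynomials of degree at most $J$. Its total mass is zero. Normalizing its positive and negative parts gives priors $\pi_0,\pi_1$ with disjoint supports $\Theta_0,\Theta_1$ and equal moments up to degree $J$.

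Let $L_h$ be the density of $\int p_\theta^{\otimes K}\pi_h(d\theta)$ with respect to the uniform distribution, and let $\nu=\pi_0-\pi_1$. Then
$$\begin{aligned}\|L_0-L_1\|_{L^2}^2&=\iint\Big(1+\frac{\langle\theta,\theta'\rangle}{2k}\Big)^K\nu(d\theta)\,\nu(d\theta')\\&\le4\sum_{j=J+1}^K\binom Kj\Big(\frac{a^2}2\Big)^j\le4\sum_{j=J+1}^K\Big(\frac e{32}\Big)^j\le e^{-2J}.\end{aligned}$$
The two mixtures are thus within $e^{-J}/2$ in total variation. They are identical when $J=K$.

*The loss.* Put $x_\theta=\sigma\theta/(3mk)$. For $\theta\in\mathbb T$, its norm is $r=\sigma a/(3m\sqrt k)$. For a small universal constant $c_0\le1$, let $\gamma=c_0\eta$ and define
$$w_\theta=x_\theta\quad(\theta\in\Theta_0\cup\{0\}),\qquad w_\theta=(1+\gamma)x_\theta\quad(\theta\in\Theta_1).$$
These points are $\eta r$-separated, because $\|(1+\gamma)x-x'\|\ge\|x-x'\|$ whenever $\|x\|=\|x'\|$.

Fix a smooth function $\chi$ on $\mathbb R$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. With $s=\eta r/2$, let
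$$\psi(w)=-\gamma\sum_{\theta\in\Theta_1}\langle x_\theta,w-w_\theta\rangle\,\chi\big(\|w-w_\theta\|^2/s^2\big),$$
$$\ell(w,z)=\frac{3m}2\Big(\frac12\|w\|^2+\psi(w)\Big)-\sigma\langle z,w\rangle.$$
The summands of $\psi$ have disjoint supports. Differentiating twice gives
$$\|\nabla^2\psi\|_{\rm op}\le(6\|\chi'\|_\infty+4\|\chi''\|_\infty)\,\gamma r/s\le\tfrac13$$
for small enough $c_0$. This proves the Hessian bounds, and hence A.1 and B.1. The gradient bound follows because $\nabla\psi(0)=0$. Condition A.2 holds because $\|z\|=1$.

Under $p_\theta$, the gradient of the risk is $\frac{3m}2(w+\nabla\psi(w)-x_\theta)$. It vanishes at $w_\theta\in\mathcal X$, so $w_\theta$ is the minimizer.

*The sequences.* Under hypothesis $h\in\{0,1\}$, use $\theta=0$ at odd times and independent draws from $\pi_h$ at even times. Every realization has constant change, equal to $r$ if $h=0$ and to $(1+\gamma)r$ if $h=1$. The gap is
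$$\gamma r=\frac{c_0}{264}\,\frac\sigma m\sqrt{\frac k{JK}}\ge c\Delta_n(d).$$

For finite $n$, either $J=K$ or $e^{-J}\le1/n$. There are at most $n/2$ even times, so the two laws of the data are within $1/4$ in total variation. The event $\{\hat\rho_n\ge(1+\gamma)r\}$ has probability at least $3/4$ under $h=1$, and hence at least $1/2$ under $h=0$. The latter bound must hold for some realization of the sequence. This proves part 1.

For $n=\infty$, we have $J=K$, so the two laws of the entire data stream coincide. The event $\{\liminf_j\hat\rho_j\ge(1+\gamma)r\}$ has probability one under $h=1$, and therefore under $h=0$. Fubini's theorem gives part 2. ∎

For $d\ge2$, $\kappa\ge2$ and $K$ satisfying (15), Theorems 1 and 2 match up to universal constants under B.1, for every $n$. When $\mathcal X$ is the ball of radius $\sigma/m$, the loss in Theorem 2 also satisfies B.2 with $G=3\sigma$. Under B.2 with $G\ge3\sigma$ and (15), the two bounds therefore differ by a factor of at most $C\sqrt{\log(5KG/\sigma)}$.

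## V. Extensions

### A. Bounded Change

When the $\rho_i$ vary, [1] and [2] pass windows of one step estimates through a function $h$. An example is $h=\frac{W+1}W\max\{\rho_i,\dots,\rho_{i-W+1}\}$, whose running average tends to $\rho$ almost surely when the changes are independent and uniform on $[0,\rho]$. The overshoot bound of [1] does not cover this construction, but our method does.

**Theorem 3.** *Under the assumptions of Theorem 1, let $h:[0,\infty)^W\to\mathbb R$ be $\beta$-Lipschitz in the maximum norm, with $\beta>0$. Suppose that*
$$\frac1{n-W}\sum_{i=W+1}^nh(\rho_i,\dots,\rho_{i-W+1})\to\rho.$$
*Then some estimate satisfies $\rho\le\hat\rho_n\le\rho+C\beta\mathcal E_\infty$ for all large $n$, almost surely.*

*Proof.* Let $\hat Q_i$ be given by Lemma 7 with $L=K$, and put $\delta=\delta(K)\le C\mathcal E_\infty$. Define
$$\tilde h_i=\int h\big(\|w_i-w_{i-1}\|,\dots,\|w_{i-W+1}-w_{i-W}\|\big)\prod_{j=i-W}^i\hat Q_j(dw_j)$$
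if $h$ is $\beta$-Lipschitz in the weighted sense
$$|h(x)-h(y)|\le\sum_j\beta_j|x_j-y_j|,\qquad\sum_j\beta_j=\beta,$$
which is the condition imposed in [1]. By Lemma 7, the mean of $\tilde h_i$ is then within $2\beta\delta$ of $h(\rho_i,\dots,\rho_{i-W+1})$.

The variables $\tilde h_i$ are uniformly bounded, and they are independent within each residue class modulo $W+1$. By the strong law, all limit points of their running average lie in $[\rho-2\beta\delta,\rho+2\beta\delta]$. Adding $3\beta\delta$ to this average gives the estimate, with a universal constant $C$.

A general $\beta$-Lipschitz function in the maximum norm satisfies the weighted condition with every $\beta_j=\beta$. The same proof then applies with $W\beta$ in place of $\beta$. In that case, and only here, the constant $C$ is proportional to $W$. ∎

### B. Choosing the Number of Samples

Under constant change, (11) shows that $\hat\rho_n\ge\rho$ for all large $n$, almost surely. This is Assumption C.1 of [1] with $t_n=0$. The estimate can therefore be used in the sample size rules of [1], provided they are modified to draw at least $K$ samples per step.

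For small $K$, the exponential term in Theorem 1 may dominate. If the hypotheses of [1] also hold, one can take the minimum of $\hat\rho_n$ and the corrected direct estimate. This minimum is still eventually an upper bound, and it is never worse than either estimate.

## VI. Conclusion

Under the smoothness condition of [1], with $d\ge2$, $\kappa\ge2$ and $K$ above the threshold (15), the optimal overshoot is of order $\Delta_n(d)$. Its limit is $(\sigma/m)\min\{K^{-1/2},\sqrt d/K\}$. For convex losses with bounded gradients, the same rate holds within the square root of a logarithm, regardless of the condition number.

These results concern sample complexity only. The constants are large, and no efficient implementation is claimed. We leave open whether the logarithm under B.2 can be removed, and what the optimal overshoot is under constant change when $d=1$.
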